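\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\epsilon}
\newcommand{\pf}[1]{\medskip\noindent\textit{Proof of #1.} }

\title{\Large Transporting causal effects under exponential tilting:\\ triple robustness, and why double robustness fails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Miao, Zhao and Kang (2024) estimate a treatment effect in a target population when the target records fewer covariates than the source and transportability fails by a specified odds ratio. Their efficient estimator needs each outcome regression to converge faster than $n^{-1/4}$. They ask whether a doubly robust estimator with variationally independent nuisance functions exists.

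We remove the $n^{-1/4}$ condition by fitting a tilted version of the density ratio, and we show that the answer to their question depends on the estimand. Each counterfactual mean has an efficient, doubly robust estimator. The treatment effect does not: in a randomized trial, no variationally independent pair of nuisance functions, however irregular, supports a doubly robust estimator with second-order bias. The effect does have an efficient estimator that is consistent when any two of three variationally independent functions are correct. Finally, we determine the minimax error as a function of the errors in all nuisance functions, including the propensity score. It involves the second largest of four error terms, and the efficient influence function does not always attain it.
\end{abstract}

\section{Introduction}

\subsection{Motivation: the statistical price of a sensitivity analysis}

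Results from a trial are often applied to a population that differs from the trial in unrecorded ways. Miao, Zhao and Kang (2024), henceforth MZK, face this problem when carrying an advertising experiment in five U.S.\ states over to Georgia. They describe the unrecorded differences by one odds ratio $\Gamma_a$ for each arm $a$, and they let the source record more covariates than the target. Their Theorem 4.3 shows that a cross-fitted estimator based on the efficient influence function (EIF) is efficient if the nuisance estimators are consistent and
\begin{equation}\label{eq:mzk}
\|\wh\pi-\pi\|\,\|\wh\mu_a-\mu_a\|+\|\wh w-w\|\,\|\wh\rho_a-\rho_a\|+\|\wh\rho_a-\rho_a\|^2=o_p(n^{-1/2}).
\end{equation}
Here $\pi$ is the propensity score, $w$ is the density ratio, and $\mu_a$ and $\rho_a$ are the outcome regressions on all covariates and on the shared covariates.

The last term of \eqref{eq:mzk} is not needed under transportability. Once it appears, accurate weights cannot make up for a poor outcome regression, and both $\rho_0$ and $\rho_1$ must be estimated well to infer the target average treatment effect (TATE). Remark 4.4 of MZK leaves open whether some other choice of variationally independent nuisance functions gives a doubly robust estimator of the TATE. This paper determines how much robustness can be recovered.

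\subsection{Related work and our contributions}

Zeng et al.\ (2025) obtain double robustness with mismatched covariates under transportability. The tilting model is due to Robins et al.\ (2000). For a single mean with nonignorable missingness, Vansteelandt et al.\ (2007) obtain double robustness by modeling the baseline odds of selection, and Rotnitzky et al.\ (2021) study the resulting product form of the bias. Dahabreh et al.\ (2022) and the supplement of MZK use this parametrization for transported effects when both samples record the same covariates. It is also our starting point.

Robins and Rotnitzky (2001) and Ying (2024) give conditions for a doubly robust estimating function to exist under a \emph{given} parametrization. The question of MZK ranges over all parametrizations. For lower bounds we use the structure-agnostic framework of Balakrishnan et al.\ (2023). In that framework, Jin and Syrgkanis (2025) show that first-order debiasing is optimal for a large class of functionals with two nuisance functions. Our contributions are as follows.
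\begin{itemize}
\item[(a)] We replace the last two terms of \eqref{eq:mzk} by one product (Theorem \ref{thm:main}). The new condition is strictly weaker. For one arm, this extends the baseline-odds construction to mismatched covariates.
\item[(b)] For the TATE, we find a function $\kappa$ such that $\rho_0,\rho_1,\kappa$ are variationally independent and any two suffice. We also show how to fit $\kappa$ when only one of the two regressions is accurate (Theorem \ref{thm:fit}). Robustness of this two-out-of-three kind is familiar from mediation analysis (Tchetgen Tchetgen and Shpitser, 2012).
\item[(c)] We prove that double robustness for the TATE is impossible (Theorem \ref{thm:no}). The result is not restricted to estimating equations. For trials, it places no regularity condition on the nuisance functions.
\item[(d)] We find the minimax error for each mean and for the TATE, up to constants and the parametric term (Theorem \ref{thm:minimax}).
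\end{itemize}
All proofs are in the Supplementary Materials.

\section{Setup}

\subsection{Observed data and nuisance functions}

We observe $n$ i.i.d.\ units $O_i$. A source unit ($S=1$) has Euclidean covariates $X=(V,U)$, a binary treatment $A$ and a binary outcome $Y$. A target unit ($S=0$) has only the shared covariates $V\in\mathbb R^d$. Let $q=\P(S=0)\in(0,1)$, let $n_t$ be the number of target units, and let $\nu$ be the source distribution of $V$. For $a\in\{0,1\}$ define
\begin{align*}
\pi_a(x)&=\P(A=a\mid X=x,S=1),& \mu_a(x)&=\E(Y\mid X=x,A=a,S=1),\\
\rho_a(v)&=\E\{\mu_a(X)\mid V=v,S=1\},& \omega(v)&=\P(S=0\mid V=v)/\P(S=1\mid V=v),
\end{align*}
and write $\pi=\pi_1$. The odds $\omega$ are a multiple of the density ratio: $\omega=qw/(1-q)$. By a \emph{trial} we mean that $\pi$ is known. The norm $\|\cdot\|$ is the $L_2$ norm under the source distribution, and $c,C$ are positive constants whose values may change.

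\subsection{Sensitivity model and estimands}

Fix $\Gamma_0,\Gamma_1>0$. The sensitivity model says that, given $V$, the odds that the counterfactual outcome $Y^{(a)}$ equals one are $\Gamma_a$ times as large in the target as in the source. Put
\[
b_a=\Gamma_a-1,\qquad D_a=1+b_a\rho_a,\qquad m_a=\Gamma_a\rho_a/D_a .
\]
Note that $D_a$ lies between $1$ and $\Gamma_a$. Under consistency, strong ignorability in the source and positivity of selection, Theorem 3.1 of MZK identifies the target counterfactual means and the TATE as
\begin{equation}\label{eq:theta}
\theta_a=\E\{m_a(V)\mid S=0\}=\frac{\int\omega m_a\,d\nu}{\int\omega\,d\nu},\qquad \theta=\theta_1-\theta_0 .
\end{equation}
We take \eqref{eq:theta} as the definition of the estimands.

\section{Reparametrizing the sensitivity model}\label{sec:param}

In place of the density ratio we use
\[
h_a=\frac{\omega}{D_a},\qquad \kappa=\frac{\omega}{D_0D_1},\qquad\text{so that}\qquad h_a=\kappa D_{1-a}.
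\]
By Bayes' rule, the odds of being in the target given $V=v$ and $Y^{(a)}=y$ are $h_a(v)\Gamma_a^y$. If the two counterfactual outcomes were independent given $(V,S)$, the odds given both would be $\kappa(v)\Gamma_0^{y_0}\Gamma_1^{y_1}$. This independence only serves to interpret $\kappa$, and we never assume it.

Nuisance functions are \emph{variationally independent} if every combination of their individually possible values occurs under some distribution.

\begin{lemma}[Variational independence]\label{lem:vi}
The four functions $\pi,\rho_0,\rho_1,\kappa$ are variationally independent. For each $a$, the block $(\pi,h_a)$ is variationally independent of the block $(\mu_a,\rho_a)$.
\end{lemma}

Thus $h_a$ and $\rho_a$ do not constrain each other, even though the formula for $h_a$ contains $\rho_a$. The constraint arises only when the two arms are combined, because $h_0D_0=h_1D_1$.

Let bars denote fixed working versions of the nuisance functions, with $\bar D_a$ and $\bar m_a$ computed from $\bar\rho_a$. Define
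\begin{equation}\label{eq:phi}
\bar Z_a=\frac{1(A=a)}{\bar\pi_a}(Y-\bar\mu_a)+\bar\mu_a,\qquad
\bar\varphi_a=(1-S)\bar m_a+S\,\frac{\Gamma_a\bar h_a}{\bar D_a}(\bar Z_a-\bar\rho_a).
\end{equation}
Write $\varphi_a$ for \eqref{eq:phi} at the true functions. By Theorem 4.2 of MZK, the EIF of $\theta_a$ is $\mathrm{EIF}_a=\{\varphi_a-(1-S)\theta_a\}/q$, whether or not $\pi$ is known.

\begin{lemma}[Exact bias]\label{lem:bias}
Let $e_a=\E(\bar Z_a\mid V,S=1)-\rho_a$. Then
$e_a=\E\{(\pi_a/\bar\pi_a-1)(\mu_a-\bar\mu_a)\mid V,S=1\}$ and
\begin{equation}\label{eq:R}
q\theta_a-\E\bar\varphi_a=(1-q)\int R_a\,d\nu,\qquad
R_a=\frac{\Gamma_a}{\bar D_a}\big\{(h_a-\bar h_a)(\rho_a-\bar\rho_a)-\bar h_ae_a\big\}.
\end{equation}
\end{lemma}

The lemma explains the square in \eqref{eq:mzk}. MZK in effect use $\bar h_a=\bar\omega/\bar D_a$, which passes the error in $\bar\rho_a$ on to the weights. Even with the true $\pi$ and $\omega$, this choice gives
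\begin{equation}\label{eq:square}
R_a=-\Gamma_ab_a\,\omega\,(\rho_a-\bar\rho_a)^2/(D_a\bar D_a^2).
\end{equation}

\section{Estimation and inference}\label{sec:est}

\subsection{An efficient estimator without the squared term}

Split the units into a fixed number $K\ge2$ of folds of equal size. For unit $i$, let $\wh\varphi_{a,i}$ be \eqref{eq:phi} evaluated with estimates $\wh\pi,\wh\mu_a,\wh\rho_a,\wh h_a$ fitted outside its fold (Chernozhukov et al., 2018). Set
\[
\wh\theta_a=\frac1{n_t}\sum_{i=1}^n\wh\varphi_{a,i},\qquad
\wh\sigma_a^2=\frac n{n_t^2}\sum_{i=1}^n\{\wh\varphi_{a,i}-(1-S_i)\wh\theta_a\}^2 .
\]
Define $\wh\theta$ and $\wh\sigma^2$ in the same way from $\wh\varphi_{1,i}-\wh\varphi_{0,i}$. For a nuisance function $f$, let $r_f$ be the largest value of $\|\wh f-f\|$ over the folds.

\begin{assumption}[Boundedness]\label{as:b}
The functions $\pi,\wh\pi$ take values in $[c,1-c]$, the functions $\wh\mu_a,\wh\rho_a$ in $[0,1]$, and the functions $\omega,\wh h_a$ in $[0,C]$.
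\end{assumption}

\begin{theorem}[Double robustness for each mean, triple robustness for the TATE]\label{thm:main}
Suppose Assumption \ref{as:b} holds, and let $B_a=r_\pi r_{\mu_a}+r_{h_a}r_{\rho_a}$.

\noindent (i) [Rate] $\wh\theta_a-\theta_a=O_p(n^{-1/2}+B_a)$.

\noindent (ii) [Efficiency] If $r_\pi,r_{\mu_a},r_{\rho_a},r_{h_a}$ are $o_p(1)$ and $B_a=o_p(n^{-1/2})$, then
\[
\sqrt n(\wh\theta_a-\theta_a)=n^{-1/2}\sum_{i=1}^n\mathrm{EIF}_a(O_i)+o_p(1)\to_dN(0,\E\,\mathrm{EIF}_a^2),\qquad \wh\sigma_a^2\to_p\E\,\mathrm{EIF}_a^2 .
\]
(iii) [TATE] If $\wh h_a=\wh\kappa\wh D_{1-a}$ in both arms, then (i) and (ii) hold for $\wh\theta$ and $\wh\sigma^2$, with influence function $\mathrm{EIF}_1-\mathrm{EIF}_0$, with consistency required in (ii) of all the fitted functions, and with $B_a$ replaced by
\[
B=r_\pi(r_{\mu_0}+r_{\mu_1})+r_{\rho_0}r_{\rho_1}+r_\kappa r_{\rho_0}+r_\kappa r_{\rho_1}.
\]
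\end{theorem}

Part (ii) contains the efficiency result of MZK. Indeed, take $\wh h_a=\wh\omega/\wh D_a$, where $\wh\omega$ is $\wh w$ times the target-to-source ratio of the training sample sizes. Then $r_{h_a}=O_p(r_w+r_{\rho_a}+n^{-1/2})$, so \eqref{eq:mzk} implies $B_a=o_p(n^{-1/2})$. The converse fails, since neither $B_a$ nor $B$ contains a square.

\subsection{Estimation of the tilted weights}

Theorem \ref{thm:main} helps only if $h_a$ and $\kappa$ can be fitted without inheriting the error of a poor outcome regression. To achieve this, halve each training set. Fit $\wh\pi,\wh\mu_a,\wh\rho_a$ on the first half, and form
\begin{equation}\label{eq:W}
\wh W_a=1+b_a\wh Z_a,\qquad \wh W=\wh D_0\wh W_1+\wh W_0\wh D_1-\wh D_0\wh D_1 .
\end{equation}
These are pseudo-outcomes for $D_a$ and $D_0D_1$. On the $N\asymp n$ units of the second half, compute
\begin{equation}\label{eq:loss}
\wh\kappa=\arg\min_{f\in\mathcal F_n}\sum_i\big\{S_i\wh W_if(V_i)-(1-S_i)\log f(V_i)\big\},
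\end{equation}
where $\mathcal F_n$ is a class of functions with values in $[c,C]$. To fit $h_a$ directly, use $\wh W_a$ in place of $\wh W$. We assume that the minimizers exist and that they and the suprema below are measurable. When $\Gamma_0=\Gamma_1=1$ and the class is log-linear, \eqref{eq:loss} is the dual of entropy balancing (Hainmueller, 2012). Fitting weights through their own loss follows Smucler et al.\ (2019), and the debiased pseudo-outcome $\wh W$ is in the spirit of Foster and Syrgkanis (2023).

Let $f_*$ be the function being fitted, either $h_a$ or $\kappa$. Let $\delta_n>0$ be such that some $f_n\in\mathcal F_n$ has $\|f_n-f_*\|\le\delta_n$ and, for independent random signs $\sigma_i$,
\begin{equation}\label{eq:rad}
\E\sup_{f\in\mathcal F_n:\ \|f-f_*\|\le\delta}\Big|\frac1N\sum_{i=1}^N\sigma_i(f-f_*)(V_i)\Big|\le\delta\,\delta_n\qquad\text{for all }\delta\ge\delta_n .
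\end{equation}
This is the usual rate for learning $f_*$ over $\mathcal F_n$. For a correct log-linear model of fixed dimension one can take $\delta_n\asymp n^{-1/2}$.

\begin{theorem}[Rates for the tilted weights]\label{thm:fit}
Suppose Assumption \ref{as:b} holds and $f_*$ takes values in $[c,C]$. Let $\zeta_a$ be the largest value of $\|(\wh\pi-\pi)(\wh\mu_a-\mu_a)\|$ over the folds. The two fits satisfy
\[
r_{h_a}=O_p(\delta_n+\zeta_a),\qquad r_\kappa=O_p\{\delta_n+\zeta_0+\zeta_1+\min(r_{\rho_0},r_{\rho_1})\}.
\]
\end{theorem}

\begin{corollary}[Randomized trials]\label{cor:trial}
Under the conditions of Theorem \ref{thm:fit}, take $\wh\pi=\pi$ and use $\wh\kappa$ from \eqref{eq:loss}. Then
\[
\wh\theta-\theta=O_p\{n^{-1/2}+r_{\rho_0}r_{\rho_1}+\delta_n(r_{\rho_0}+r_{\rho_1})\}.
\]
If $\wh\mu_a,\wh\rho_a$ are consistent, $\delta_n\to0$, and $r_{\rho_0}r_{\rho_1}+\delta_n(r_{\rho_0}+r_{\rho_1})=o_p(n^{-1/2})$, then $\wh\theta$ is asymptotically normal and efficient.
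\end{corollary}

In words, $\wh\theta$ is $\sqrt n$-consistent when any two of three parametric models, for $\rho_0$, $\rho_1$ and $\kappa$, are correct. The investigator need not know which two. For a nonparametric example, let $\delta_n\asymp r_{\rho_0}\asymp n^{-0.45}$ and $r_{\rho_1}\asymp n^{-0.1}$, with $\wh\mu_a$ consistent. Our estimator is then efficient. By \eqref{eq:square}, the estimator of MZK has bias of order $n^{-0.2}$ when $\Gamma_1\ne1$, even if it is given the true density ratio.

\section{Limits of robustness}\label{sec:limits}

In this section $\nu$ is fixed and has no atoms. A \emph{kernel} $z$ specifies, for each $v$, a value $z(v)$ consisting of the odds $\omega(v)$ and the source distribution of $(U,A,Y)$ given $V=v$. We require that $0<\mu_a<1$ and that $\omega,1/\omega,1/\pi_0,1/\pi_1$ are bounded. In a trial, all kernels have the given $\pi$. Together with $\nu$, a kernel determines the distribution $P_z$ of the data and the estimand $\theta(z)$. Convex combinations of kernels are formed separately for the odds and for the source distribution.

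\subsection{Double robustness for the TATE}

By a \emph{nuisance function} we mean any function of the form $\eta(v)=H(v,z(v))$, where $H$ is an arbitrary map into an arbitrary set. All the functions introduced so far are of this form, as is any collection or pointwise transformation of them. Two nuisance functions $\eta_1,\eta_2$, defined by $H_1,H_2$, are variationally independent if for any two kernels there is a third with the $\eta_1$ of the first and the $\eta_2$ of the second.

\begin{definition}[Double robustness and orthogonality]\label{def:dr}
Fix a working kernel $\bar z$ and estimators $T_n$, which may depend on $\bar z$ and $\nu$. For a set $\mathcal M$ of kernels let $\mathrm{err}(\mathcal M)=\limsup_n\sup_{z\in\mathcal M}\E_z|T_n-\theta(z)|$.

\noindent (i) $T_n$ is \emph{doubly robust} at $\bar z$ if $\mathrm{err}(\mathcal M)=0$ whenever the kernels in $\mathcal M$ obey common bounds and each has $\eta_1=\bar\eta_1$ or $\eta_2=\bar\eta_2$.

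\noindent (ii) $T_n$ is \emph{orthogonal} at $\bar z$ if $\mathrm{err}(\{(1-t)\bar z+tz\})=o(t)$ as $t\downarrow0$, for every $z$ with the same propensity score as $\bar z$.
\end{definition}

The uniformity in (i) follows Robins and Ritov (1997). Without it, any universally consistent estimator would count as doubly robust. Condition (ii) asks only that the asymptotic bias be of smaller order than the misspecification. It holds for every estimator whose bias is of second order, as in \eqref{eq:R}.

If $U$ takes finitely many values, all with positive conditional probability $p(u)$, then $z(v)$ ranges over an open convex subset $\mathcal Z$ of a finite-dimensional affine space. Its coordinates are $\omega$ and the probabilities of $(U,A,Y)$, or $(\omega,p,p\mu_0,p\mu_1)$ in a trial.

\begin{theorem}[Nonexistence of doubly robust estimators]\label{thm:no}
Let $(\Gamma_0,\Gamma_1)\ne(1,1)$, and let $\eta_1,\eta_2$ be variationally independent nuisance functions.

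\noindent (i) [Arbitrary nuisance functions] Suppose $\pi$ is known or is determined by $\eta_1$. Then there is a kernel $\bar z$ at which no estimator of the TATE is both doubly robust and orthogonal.

\noindent (ii) [Arbitrary estimators] Suppose $U$ is finite as above, and $H_1,H_2$ are infinitely differentiable maps from $\mathcal Z$ to Euclidean spaces that do not depend on $v$. Suppose $\pi$ is known or $U$ takes at least two values. Then there is a kernel $\bar z$ at which no estimator of the TATE is doubly robust. More precisely, for all small $\eps>0$, all $n$ and all estimators $T$,
\[
\sup_z\E_z|T-\theta(z)|\ge c\,\eps^2,
\]
where $z$ ranges over the kernels with $\sup_v|z(v)-\bar z(v)|\le\eps$ that have $\eta_1=\bar\eta_1$ or $\eta_2=\bar\eta_2$.
\end{theorem}

We make three remarks. First, Theorems \ref{thm:main} and \ref{thm:no} answer both readings of the question of MZK. If variational independence is required only within each arm, a doubly robust estimator exists, and it is efficient. If it is required of the nuisance functions for the TATE as a whole, none exists.

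Second, the robustness in Theorem \ref{thm:main}(iii) cannot be enlarged in a trial. If an orthogonal estimator had that robustness and were also consistent whenever one specified member of $(\rho_0,\rho_1,\kappa)$ is correct, then that member and the other two would form a pair excluded by (i).

Third, the two cases left out of (ii) are real exceptions. One is $\Gamma_0=\Gamma_1=1$ (Zeng et al., 2025). The other is $V=X$ with $\pi$ unknown. There, put $\alpha_a=h_a/\pi_a$. Then \eqref{eq:R} becomes $R_a=\Gamma_a\pi_a(\alpha_a-\bar\alpha_a)(\rho_a-\bar\rho_a)/\bar D_a$. Moreover, $(\alpha_0,\alpha_1)$ is variationally independent of $(\rho_0,\rho_1)$, since any values are attained by $\omega=\{\sum_a(\alpha_aD_a)^{-1}\}^{-1}$ and $\pi_a=\omega/(\alpha_aD_a)$. So a single binary covariate missing from the target is enough to destroy double robustness.

\subsection{The minimax error}

We now ask how well any estimator can do, given working functions of known accuracy. Let $\Gamma_0\ne1$ and $\Gamma_1\ne1$, and define
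\[
\chi_a=b_aD_a/\Gamma_a .
\]
Fix a working kernel $\bar z$ with $\bar\mu_a\in[c,1-c]$. Assume that, on a set of positive $\nu$-measure, $U$ given $V$ is nondegenerate under $\bar z$ and $|\bar\chi_0|\ne|\bar\chi_1|$.

Take radii $\eps_f\in[0,1]$ with $\eps_{\rho_a}\le\eps_{\mu_a}$. Let $\mathcal M_a$ consist of the kernels with $\bar\omega/2\le\omega\le2\bar\omega$ and $\|f-\bar f\|\le\eps_f$ for $f\in\{\pi,\mu_a,\rho_a,h_a\}$. Define $\mathcal M$ in the same way with $f\in\{\pi,\mu_0,\mu_1,\rho_0,\rho_1,\kappa\}$. Put
\[
s_0=\min(\eps_{\rho_0},\eps_\pi\eps_{\mu_0}),\qquad s_1=\min(\eps_{\rho_1},\eps_\pi\eps_{\mu_1}),\qquad s_2=\eps_{\rho_0}\eps_{\rho_1},\qquad s_3=\eps_\kappa .
\]

\begin{theorem}[Minimax error]\label{thm:minimax}
Let
\begin{align*}
\mathcal E_a&=\eps_{h_a}\eps_{\rho_a}+\min(s_a,\eps_{h_a}),\\
\mathcal E&=\eps_\kappa(\eps_{\rho_0}+\eps_{\rho_1})+\text{the second largest of }s_0,s_1,s_2,s_3 .
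\end{align*}
There are constants $c,C>0$, not depending on $n$ or the radii, such that
\[
c\,\mathcal E\le\inf_T\sup_{z\in\mathcal M}\E_z|T-\theta(z)|\le C(\mathcal E+n^{-1/2}).
\]
The same bounds hold for $\theta_a$ with $\mathcal M_a$ and $\mathcal E_a$.
\end{theorem}

Hence $\sqrt n$-consistent estimation of the TATE over $\mathcal M$ is possible exactly when $\mathcal E=O(n^{-1/2})$. In the usual regime, where $\eps_\pi\eps_{\mu_a}\le\eps_{\rho_a}$ and $s_3$ is the largest of the four terms, $\mathcal E$ has the same order as the bound $B$ of Theorem \ref{thm:main}. Every product in $B$ is then unavoidable.

Outside this regime the EIF can be beaten. For example, if $\pi$ and $\kappa$ are known, then $\mathcal E=0$, while the EIF-based estimator has worst-case bias of order $\eps_{\rho_0}\eps_{\rho_1}$. The optimal estimator, given in \eqref{eq:psi}, adds a multiple of the balancing equation behind \eqref{eq:loss}. It uses knowledge of the radii.

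\section{Discussion and future work}

The squared term in \eqref{eq:mzk} comes from building the weights out of the density ratio and the outcome regression. Fitting tilted weights directly removes it. What remains for the TATE is a product of the errors in the two arms, which reflects the fact that both arms share one selection mechanism.

Our results have three limits. First, the gain over MZK arises when $h_a$ or $\kappa$ is easier to learn than the harder outcome regression. A simple density ratio alone does not give this. Second, $h_a$ and $\kappa$ depend on $(\Gamma_0,\Gamma_1)$, so our guarantees concern one value of the sensitivity parameters at a time. This suffices for a union of confidence intervals over a set of values to cover the TATE, provided the set contains the true value and our conditions hold there. Third, Theorem \ref{thm:no} does not cover observational sources in which $U$ takes infinitely many values and neither nuisance function determines $\pi$. We leave that case open.

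\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Balakrishnan, S., Kennedy, E.~H., and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal}, 21, C1--C68.

Dahabreh, I.~J., Robins, J.~M., Haneuse, S.~J.-P.~A., Robertson, S.~E., Steingrimsson, J.~A., and Hern\'an, M.~A. (2022). Global sensitivity analysis for studies extending inferences from a randomized trial to a target population. arXiv:2207.09982.

Foster, D.~J. and Syrgkanis, V. (2023). Orthogonal statistical learning. \emph{Annals of Statistics}, 51, 879--908.

Hainmueller, J. (2012). Entropy balancing for causal effects. \emph{Political Analysis}, 20, 25--46.

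Jin, J. and Syrgkanis, V. (2025). Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341.

Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

Miao, X., Zhao, J., and Kang, H. (2024). Transporting causal effects from a randomized trial without ``transportability:'' a case study of political advertising during U.S.\ elections. arXiv:2411.01100.

Robins, J.~M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Statistics in Medicine}, 16, 285--319.

Robins, J.~M. and Rotnitzky, A. (2001). Comment on ``Inference for semiparametric models: some questions and an answer.'' \emph{Statistica Sinica}, 11, 920--936.

Robins, J.~M., Rotnitzky, A., and Scharfstein, D.~O. (2000). Sensitivity analysis for selection bias and unmeasured confounding in missing data and causal inference models. In \emph{Statistical Models in Epidemiology, the Environment, and Clinical Trials}, 1--94. Springer.

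Rotnitzky, A., Smucler, E., and Robins, J.~M. (2021). Characterization of parameters with a mixed bias property. \emph{Biometrika}, 108, 231--238.

Smucler, E., Rotnitzky, A., and Robins, J.~M. (2019). A unifying approach for doubly-robust $\ell_1$ regularized estimation of causal contrasts. arXiv:1904.03737.

Tchetgen Tchetgen, E.~J. and Shpitser, I. (2012). Semiparametric theory for causal mediation analysis. \emph{Annals of Statistics}, 40, 1816--1845.

Vansteelandt, S., Rotnitzky, A., and Robins, J. (2007). Estimation of regression models for the mean of repeated outcomes under nonignorable nonmonotone nonresponse. \emph{Biometrika}, 94, 841--860.

Ying, A. (2024). A geometric perspective on double robustness by semiparametric theory and information geometry. arXiv:2404.13960.

Zeng, Z., Kennedy, E.~H., Bodnar, L.~M., and Naimi, A.~I. (2025). Efficient generalization and transportation. \emph{Statistical Science}. arXiv:2302.00092.
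\par}

\clearpage
\appendix
\numberwithin{equation}{section}
\begin{center}{\Large\bf Supplementary Materials}\end{center}

Section \ref{app:est} proves the results of Sections \ref{sec:param} and \ref{sec:est}. Section \ref{app:no} proves Theorem \ref{thm:no}, and Section \ref{app:minimax} proves Theorem \ref{thm:minimax}.

\section{Proofs for Estimation and Inference}\label{app:est}

\subsection{The reparametrization}

\pf{Lemma \ref{lem:vi}}
A distribution is specified by freely choosing $\nu$, $\omega$, $\pi$, $\mu_0$, $\mu_1$ and the source law of $U$ given $V$. To attain given $\pi,\rho_0,\rho_1,\kappa$, take $\mu_a(v,u)=\rho_a(v)$ and $\omega=\kappa D_0D_1$. To combine given $(\pi,h_a)$ with a possible value of $(\mu_a,\rho_a)$, keep a law of $U$ given $V$ that produces the latter and take $\omega=h_aD_a$. $\square$

\pf{Lemma \ref{lem:bias}}
The formula for $e_a$ follows from
$\E(\bar Z_a\mid X,S=1)=\mu_a+(\pi_a/\bar\pi_a-1)(\mu_a-\bar\mu_a)$. Define
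\begin{equation}\label{eq:FL}
F_a=\omega m_a,\qquad L_a=\omega\bar m_a+\frac{\Gamma_a\bar h_a}{\bar D_a}\{\E(\bar Z_a\mid V,S=1)-\bar\rho_a\}.
\end{equation}
Then $q\theta_a=(1-q)\int F_a\,d\nu$ and $\E\bar\varphi_a=(1-q)\int L_a\,d\nu$. Since $m_a-\bar m_a=\Gamma_a(\rho_a-\bar\rho_a)/(D_a\bar D_a)$,
\[
F_a-L_a=\frac{\Gamma_a}{\bar D_a}\{h_a(\rho_a-\bar\rho_a)-\bar h_a(\rho_a-\bar\rho_a+e_a)\}=R_a.\qquad\square
\]

Below we write $F=F_1-F_0$, $L=L_1-L_0$ and $R=F-L$. For fixed working functions, $L$ is an affine function of $z(v)$.

\subsection{Proof of Theorem \ref{thm:main}}

We have
\[
\wh\theta_a-\theta_a=\frac n{n_t}\cdot\frac1n\sum_{i=1}^n\{\wh\varphi_{a,i}-(1-S_i)\theta_a\},\qquad \frac{n_t}{n}\to_pq .
\]
Condition on the data outside one fold. The summands in that fold are i.i.d.\ and bounded. By Lemma \ref{lem:bias} and the Cauchy--Schwarz inequality, their mean is at most $CB_a$ in absolute value. Chebyshev's inequality, applied to each of the $K$ folds, gives (i).

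On the ranges in Assumption \ref{as:b}, \eqref{eq:phi} is Lipschitz in the values of the four working functions. The target law of $V$ has a bounded density relative to $\nu$. Hence $\wh\varphi_{a,i}-\varphi_a(O_i)$ has conditional second moment at most $C(r_\pi^2+r_{\mu_a}^2+r_{\rho_a}^2+r_{h_a}^2)=o_p(1)$. Its conditional mean is $O(B_a)$, so its average over a fold is $o_p(n^{-1/2})$. This gives the expansion in (ii), and the central limit theorem gives the limit. By Markov's inequality and the consistency of $\wh\theta_a$, the empirical mean square of $\wh\varphi_{a,i}-(1-S_i)\wh\theta_a-q\,\mathrm{EIF}_a(O_i)$ is $o_p(1)$. The triangle inequality and the law of large numbers then give the limit of $\wh\sigma_a^2$.

For (iii), write $\wh h_a-h_a=(\wh\kappa-\kappa)\wh D_{1-a}+\kappa b_{1-a}(\wh\rho_{1-a}-\rho_{1-a})$. Thus $r_{h_a}\le C(r_\kappa+r_{\rho_{1-a}})$ and $B_0+B_1\le CB$. Now apply the preceding arguments to the difference of the two arms. $\square$

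\subsection{Proofs of Theorem \ref{thm:fit} and Corollary \ref{cor:trial}}

Fix a fold and condition on the first half of its training set. Let $(W,D)$ be $(\wh W_a,D_a)$ or $(\wh W,D_0D_1)$, according to the function being fitted. In both cases $W$ is bounded and $\omega=f_*D$. Put $g=\E(W\mid V,S=1)-D$. In the first case $g=b_ae_a$. In the second,
\[
g=-(\wh D_0-D_0)(\wh D_1-D_1)+\wh D_0b_1e_1+\wh D_1b_0e_0 .
\]
Jensen's inequality gives $\|e_a\|\le C\zeta_a$. Both factors of the product are bounded, so its norm is at most $C\min(r_{\rho_0},r_{\rho_1})$. It therefore suffices to show that the minimizer $\wh f$ satisfies $\|\wh f-f_*\|=O_p(s)$, where $s=\delta_n+\|g\|$.

Let $\ell_f=SW(f-f_*)-(1-S)\log(f/f_*)$. Then
\[
\E\ell_f=(1-q)\int\big[D\{f-f_*-f_*\log(f/f_*)\}+g(f-f_*)\big]d\nu .
\]
For $f,f_*\in[c,C]$, the term in braces lies between two positive multiples of $(f-f_*)^2$. Hence
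\begin{equation}\label{eq:curv}
c\|f-f_*\|^2-s\|f-f_*\|\le\E\ell_f\le C\|f-f_*\|^2+s\|f-f_*\| .
\end{equation}
Let $G(\delta)$ be the supremum of $|N^{-1}\sum_i\ell_f(O_i)-\E\ell_f|$ over $f\in\mathcal F_n$ with $\|f-f_*\|\le\delta$. Each $\ell_f(O_i)$ is a $C$-Lipschitz function of $(f-f_*)(V_i)$ that vanishes at zero. Composing with such functions multiplies an expected Rademacher supremum by at most $2C$ (Ledoux and Talagrand, 1991, Theorem 4.12). So symmetrization and \eqref{eq:rad} give $\E G(\delta)\le C\delta\delta_n$ for $\delta\ge\delta_n$.

Suppose $2^{j-1}s<\|\wh f-f_*\|\le2^js$. If $j$ exceeds a constant, \eqref{eq:curv} shows that the expected loss of $\wh f$ exceeds that of $f_n$ by at least $c4^js^2$. Its empirical loss is no larger than that of $f_n$, so $2G(2^js)\ge c4^js^2$. By Markov's inequality this has probability at most $C2^{-j}$. Summing over $j\ge J$ and letting $J$ grow proves the theorem.

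In a trial $\zeta_a=0$. Since $\min(r_{\rho_0},r_{\rho_1})(r_{\rho_0}+r_{\rho_1})\le2r_{\rho_0}r_{\rho_1}$, the corollary follows from Theorem \ref{thm:main}(iii). $\square$

\section{Proofs for the Nonexistence of Doubly Robust Estimators}\label{app:no}

\subsection{A mixing lemma}

All our lower bounds randomize the kernel over a fine partition of the covariate space, a device that goes back to Robins and Ritov (1997). A kernel is \emph{glued} from $z_1,\dots,z_J$ if it equals $z_j$ on the $j$th set of some measurable partition of $\mathbb R^d$.

\begin{lemma}\label{lem:mix}
Let $z_*=\sum_j\lambda_jz_j$ be a convex combination of kernels with positive weights, and let $\mathcal G$ be the set of kernels glued from them. Put
\[
G=\frac{\int\{\sum_j\lambda_jF(z_j)-F(z_*)\}\,d\nu}{\int\omega_*\,d\nu}.
\]
For every $n$ and every estimator $T$,
\[
\E_{z_*}|T-\theta(z_*)|+\sup_{z\in\mathcal G}\E_z|T-\theta(z)|\ge|G| .
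\]
The same holds with $(F_a,\theta_a)$ in place of $(F,\theta)$.
\end{lemma}

\pf{Lemma \ref{lem:mix}}
Partition $\mathbb R^d$ into dyadic cubes of side $2^{-l}$. Give each cube an independent label, equal to $j$ with probability $\lambda_j$, and let $z^l\in\mathcal G$ be the resulting kernel. As $\nu$ has no atoms, the sum of the squared masses of the cubes tends to zero. By Chebyshev's inequality, $\int\omega^l\,d\nu\to\int\omega_*\,d\nu$ and $\theta(z^l)\to\theta(z_*)+G$ in probability as $l\to\infty$.

Up to the normalizing constant $1+\int\omega\,d\nu$, the law $P_z$ equals $\omega\,d\nu$ on $\{S=0\}$, and $\nu$ times the source conditional distribution on $\{S=1\}$. This unnormalized measure is affine in $z$. Let $g_j$ be the density of the unnormalized measure of $z_j$ relative to that of $z_*$, so that $0\le g_j\le1/\lambda_j$ and $\sum_j\lambda_jg_j=1$. The likelihood ratio of $n$ observations under $z^l$ relative to $z_*$ is
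\[
\Big(\frac{1+\int\omega_*\,d\nu}{1+\int\omega^l\,d\nu}\Big)^n\prod_{i=1}^ng_{\mathrm{label}(V_i)}(O_i).
\]
The first factor is bounded and tends to one in probability. Almost surely, $V_1,\dots,V_n$ lie in distinct cubes for large $l$, and then the product has mean one over the labels. So the mixture of the laws $P_{z^l}^n$ converges to $P_{z_*}^n$ in total variation.

We may assume $|T|\le1$. The risk of $T$ averaged over the labels then converges to $\E_{z_*}|T-\theta(z_*)-G|$, and the triangle inequality finishes the proof. $\square$

\subsection{Proof of Theorem \ref{thm:no}(i)}

Suppose that at every kernel some estimator is doubly robust and orthogonal.

\medskip\noindent\emph{Step 1: a shared nuisance function forces $R=0$.}
Let $\bar z$ and $z$ have the same $\pi$, and the same $\eta_j$ for some $j$. For a measurable set $\mathcal B$, let $z_{\mathcal B}$ equal $z$ on $\mathcal B$ and $\bar z$ elsewhere. Apply Lemma \ref{lem:mix} to $\bar z$ and $z_{\mathcal B}$ with weights $1-t$ and $t$. All the glued kernels have $\eta_j=\bar\eta_j$ and obey common bounds, so $\mathrm{err}(\mathcal G)=0$. Orthogonality then gives $G=o(t)$.

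Because $L$ is affine, we may replace $F$ by $R$ in the definition of $G$. Here $e_a=0$, so \eqref{eq:R} gives $R(\bar z)=0$ and $R(z_*)=O(t^2)$. Therefore
\[
G=t\,\frac{\int_{\mathcal B}R(z)\,d\nu}{\int\bar\omega\,d\nu}+O(t^2).
\]
Since $\mathcal B$ was arbitrary, $R(z)=0$ almost everywhere. The same holds with the two kernels exchanged. The quantity $\Pi_a=\Gamma_a(h_a-\bar h_a)(\rho_a-\bar\rho_a)$ is symmetric in the two kernels, so almost everywhere
\begin{equation}\label{eq:two}
\Pi_1/\bar D_1=\Pi_0/\bar D_0\qquad\text{and}\qquad\Pi_1/D_1=\Pi_0/D_0 .
\end{equation}

\medskip\noindent\emph{Step 2: the two arms cannot cancel.}
We claim that \eqref{eq:two} implies $\Pi_0=\Pi_1=0$ wherever $\bar\chi_0\ne\bar\chi_1$. Otherwise both $\Pi_a$ are nonzero, and \eqref{eq:two} shows that $D_a/\bar D_a$ has the same value $\gamma$ in both arms. Then $h_a-\bar h_a=(\omega/\gamma-\bar\omega)/\bar D_a$ and $b_a(\rho_a-\bar\rho_a)=(\gamma-1)\bar D_a$. Consequently
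\[
\bar\chi_a\,\Pi_a/\bar D_a=b_a(h_a-\bar h_a)(\rho_a-\bar\rho_a)=(\gamma-1)(\omega/\gamma-\bar\omega)
\]
does not depend on $a$. As $\Pi_1/\bar D_1=\Pi_0/\bar D_0\ne0$, we get $\bar\chi_0=\bar\chi_1$, a contradiction.

\medskip\noindent\emph{Step 3: two kernels that cannot be combined.}
Some $b_a$ is nonzero, so $\chi_1-\chi_0$ is a nonconstant affine function of $(\rho_0,\rho_1)$. We can therefore choose kernels $z'$ and $z''$ with the same $\pi$, and with constant $\omega$ and constant $\mu_a=\rho_a$, as follows. Both have $\chi_0\ne\chi_1$. They have $\rho_a'\ne\rho_a''$ in both arms. The ratios $\gamma_a=D_a''/D_a'$ satisfy $\gamma_0\ne\gamma_1$. Finally, $\omega''$ is so large that $h_a''>h_a'$ in both arms and $\min_a\omega''/\gamma_a>\max_a\omega'\gamma_a$.

By variational independence, some kernel $z$ has the $\eta_1$ of $z'$ and the $\eta_2$ of $z''$. By hypothesis it has the same $\pi$ as they do. Steps 1 and 2 give, almost everywhere and in both arms,
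\[
(h_a-h_a')(\rho_a-\rho_a')=0=(h_a-h_a'')(\rho_a-\rho_a'').
\]
Hence $(h_a,\rho_a)$ is $(h_a',\rho_a'')$ or $(h_a'',\rho_a')$. It follows that $\omega=h_aD_a$ belongs to $\{\omega'\gamma_a,\ \omega''/\gamma_a\}$ for both $a=0$ and $a=1$. These two sets are disjoint by construction, a contradiction. $\square$

\subsection{Proof of Theorem \ref{thm:no}(ii)}

We identify points of $\mathcal Z$ with constant kernels.

\medskip\noindent\emph{Step 1: the Hessian of $F$ has odd rank.}
Expand $F(z)=L(z)+Q(z-\bar z)+O(|z-\bar z|^3)$, where the quadratic form $Q$ is the leading term of $R$. In this step, dots denote differentials and all coefficients are evaluated at $\bar z$. We have
\[
\dot m_a=\frac{\Gamma_a\dot\rho_a}{D_a^2},\qquad \frac{\Gamma_a}{D_a}\dot h_a\dot\rho_a=\dot\omega\,\dot m_a-\omega\chi_a\dot m_a^2 .
\]
Put $\ell_u=\sum_a\Gamma_a\dot\mu_a(u)/\{D_a^2\pi_a(u)\}$. Then \eqref{eq:R} gives
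\begin{equation}\label{eq:Q}
Q=(\dot m_1-\dot m_0)\{\dot\omega-\omega\chi_1(\dot m_1+\dot m_0)\}-\omega(\chi_1-\chi_0)\dot m_0^2-\omega\sum_up(u)\,\dot\pi(u)\,\ell_u .
\end{equation}
Suppose $\chi_0\ne\chi_1$. If $\pi$ is known, the last sum is absent and the linear forms $\dot\omega,\dot m_0,\dot m_1$ are independent. So $Q$ has rank three.

If $\pi$ is unknown, suppose also that $\pi(u)$ is not constant. The forms $\dot m_0,\dot m_1,\ell_u$ involve only $\dot p,\dot\mu_0,\dot\mu_1$, and they are linearly independent. To see this, suppose $\alpha_0\dot m_0+\alpha_1\dot m_1=\sum_u\beta_u\ell_u$. The coefficients of $\dot\mu_a(u)$ give $\beta_u=\alpha_ap(u)\pi_a(u)$ for both $a$. So $\alpha_1\pi(u)=\alpha_0\{1-\pi(u)\}$ for all $u$, which forces all the coefficients to vanish. The forms $\dot\omega$ and $\dot\pi(u)$ are further independent coordinates. So \eqref{eq:Q} has rank $3+2M$, where $M$ is the number of values of $U$.

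In either case, $Q$ has odd rank for all $\bar z$ in a dense subset of $\mathcal Z$.

\medskip\noindent\emph{Step 2: the nuisance functions give local coordinates.}
Let $k_j$ be the largest rank of the derivative of $H_j$. Choose $k_j$ components $H_j'$ of $H_j$ whose derivative has full rank somewhere, so that the range of $H_j'$ has nonempty interior. By variational independence, so does the range of $(H_1',H_2')$. Sard's theorem states that the critical values of an infinitely differentiable map have measure zero. Hence the derivative of $(H_1',H_2')$ is surjective on a nonempty open set. Choose $\bar z$ in this set such that $Q$ has odd rank.

Complete $x_j=H_j'(z)-H_j'(\bar z)$, $j=1,2$, to local coordinates $x=(x_1,x_2,x_3)$, where a block may be empty. Let $z=\Psi(x)$ be the inverse map, defined on a cube around zero, and let $\Psi'$ be its derivative at zero. The derivative of $H_j$ has rank at most $k_j$, so $H_j\circ\Psi$ depends on $x_j$ alone.

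\medskip\noindent\emph{Step 3: one level set is curved.}
The subspaces $K_j=\Psi'\{x:x_j=0\}$, $j=1,2$, together span the tangent space. If $Q$ vanished on both, then in a basis of $K_1$ completed by vectors of $K_2$ its matrix would have the form
$\left(\begin{smallmatrix}0&\Lambda\\ \Lambda^{\top}&0\end{smallmatrix}\right)$, which has even rank. So, after exchanging the indices if necessary, there is $\xi=(0,\xi_2,\xi_3)$ with $Q(\Psi'\xi)\ne0$.

\medskip\noindent\emph{Step 4: an indistinguishable mixture.}
Put $z_1=\Psi(t\xi)$ and $z_2=\Psi(-t\xi)$, so that $z_1+z_2=2\bar z+O(t^2)$. The map
\[
y\longmapsto3\Psi(y_1/3,0,0)-\Psi(0,-y_2,-y_3)
\]
has value $2\bar z$ and invertible derivative $\Psi'$ at zero. By the inverse function theorem, for small $t$ it takes the value $z_1+z_2$ at some $y=O(t^2)$. Set $z_3=\Psi(0,-y_2,-y_3)$ and $z_*=\Psi(y_1/3,0,0)$. Then $z_*=(z_1+z_2+z_3)/3$. Every kernel glued from $z_1,z_2,z_3$ has $\eta_1=\bar\eta_1$, while $z_*$ has $\eta_2=\bar\eta_2$. All these kernels are within $Ct$ of $\bar z$, and
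\[
\tfrac13\{F(z_1)+F(z_2)+F(z_3)\}-F(z_*)=\tfrac23t^2Q(\Psi'\xi)+O(t^3).
\]
Take $t=\eps/C$ and apply Lemma \ref{lem:mix}. $\square$

\section{Proof of Theorem \ref{thm:minimax}}\label{app:minimax}

Define the following bounded functions of $v$:
\[
\tau_a=1/\bar\chi_a,\qquad(\beta_0,\beta_1,\beta_2,\beta_3)=(-\tau_0,\ \tau_1,\ \tau_1-\tau_0,\ 0).
\]
Since $m_a=(\Gamma_a/b_a)(1-1/D_a)$, we have
\begin{equation}\label{eq:Fh}
F_a=(\Gamma_a/b_a)(\omega-h_a),\qquad (\Gamma_a/b_a)\bar h_a=\bar\omega\tau_a .
\end{equation}

\subsection{Upper bounds}

For a bounded function $\psi$, let $T$ be $n_t^{-1}\sum_i\psi(O_i)$ truncated to $[-1,1]$, with $T=0$ if $n_t=0$. On our models $q$ is bounded away from zero, so $\P(n_t<nq/2)\le C/n$. Hence
\[
\E|T-\theta|\le C(n^{-1/2}+|q\theta-\E\psi|),
\]
and likewise for $\theta_a$. It remains to choose $\psi$ with a small bias $q\theta-\E\psi$.

In any arm with $\eps_{\rho_a}<\eps_\pi\eps_{\mu_a}$, replace $\bar Z_a$ by $\bar\rho_a(V)$. Formula \eqref{eq:R} still holds with $e_a=\E(\bar Z_a\mid V,S=1)-\rho_a$, and now $\int|e_a|\,d\nu\le Cs_a$ in both arms.

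For $\theta_a$, the choice $\psi=\bar\varphi_a$ has bias at most $C(\eps_{h_a}\eps_{\rho_a}+s_a)$. By \eqref{eq:Fh}, the choice $\psi=(\Gamma_a/b_a)(1-S-S\bar h_a)$ has bias at most $C\eps_{h_a}$. The smaller of the two bounds is at most $C\mathcal E_a$.

For $\theta$, put $y_a=D_a/\bar D_a-1$ and
\[
x_0=-b_0e_0/\bar D_0,\qquad x_1=-b_1e_1/\bar D_1,\qquad x_2=y_0y_1,\qquad x_3=\kappa/\bar\kappa-1 .
\]
Then $\int|x_i|\,d\nu\le Cs_i$ for all four indices. Since $h_a/\bar h_a=(1+x_3)(1+y_{1-a})$, formula \eqref{eq:R} becomes
\[
R_a=\bar\omega\tau_a\{x_a+x_2+x_3(1+y_{1-a})y_a\}.
\]
Let $\bar W$ be \eqref{eq:W} computed from the working functions. Its conditional mean in the source is $\bar D_0\bar D_1(1+y_0+y_1-x_0-x_1)$. Therefore, up to terms bounded by $C|x_3|(|y_0|+|y_1|)$,
\[
R=\bar\omega\sum_{i=0}^3\beta_ix_i,\qquad \omega-\bar\kappa\,\E(\bar W\mid V,S=1)=\bar\omega\sum_{i=0}^3x_i .
\]
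Let $s_j$ be the largest of the four terms, and take
\begin{equation}\label{eq:psi}
\psi=\bar\varphi_1-\bar\varphi_0+\beta_j(V)\{1-S-S\bar\kappa(V)\bar W\}.
\end{equation}
Its bias is $(1-q)\int\bar\omega\sum_{i\ne j}(\beta_i-\beta_j)x_i\,d\nu+O\{\eps_\kappa(\eps_{\rho_0}+\eps_{\rho_1})\}$, which is at most $C\mathcal E$ in absolute value.

\subsection{Lower bounds}

For $i\ne j$, the difference $\beta_i-\beta_j$ is, up to sign, one of $\tau_0$, $\tau_1$, $\tau_1-\tau_0$ and $\tau_1+\tau_0$. By the assumptions on $\bar z$, there is a set $\mathcal B$ of positive $\nu$-measure with two properties. First, on $\mathcal B$ each such difference has constant sign and is bounded away from zero. Second, there is a function $\phi(X)$ with $|\phi|\le1$, $\E(\phi\mid V,S=1)=0$ and $\E(\phi^2\mid V,S=1)\ge c$ on $\mathcal B$. For $\phi$ one can take the conditionally centered indicator that $U$ lies in a suitable rational half-space. All kernels below equal $\bar z$ off $\mathcal B$ and keep its law of $U$ given $V$.

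\medskip\noindent\emph{Perturbing the source.}
Let $\gamma>0$ be a small constant. In this subsection $x_a,y_a$ denote numbers with $|x_a|\le\gamma s_a$ and $|y_a|\le\gamma\eps_{\rho_a}$ for $a=0,1$. For signs $\sigma,\sigma'\in\{-1,1\}$, define on $\mathcal B$
\begin{align*}
\pi&=\bar\pi+\sigma\sqrt\gamma\,\eps_\pi\phi,\\
\mu_a&=\bar\mu_a+\alpha_a\Big\{\sigma\phi-(2a-1)\sqrt\gamma\,\eps_\pi\frac{\phi^2}{\bar\pi_a}\Big\}+\sigma'(1+x_a)y_a\frac{\bar D_a}{b_a}.
\end{align*}
Here $\alpha_a(v)$ is zero if $x_a=0$, and otherwise solves
\[
-(2a-1)\sqrt\gamma\,\eps_\pi\,\alpha_a\,\E(\phi^2/\bar\pi_a\mid V,S=1)=x_a\bar D_a/b_a .
\]
Thus $|\alpha_a|\le C\sqrt\gamma\,\eps_{\mu_a}$, and averaging $\mu_a$ over $U$ gives
\[
D_a=\bar D_a(1+x_a)(1+\sigma'y_a).
\]
For small $\gamma$, these are valid probabilities and the constraints on $\pi,\mu_a,\rho_a$ hold pointwise; here we use $\eps_{\rho_a}\le\eps_{\mu_a}$. Over the four sign patterns, $\pi_a$ averages to $\bar\pi_a$. Also $\pi_a\mu_a$ averages to $\bar\pi_a\bar\mu_a$, because the two terms in $\phi^2$ cancel. So the four source distributions average to that of $\bar z$.

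\medskip\noindent\emph{The mean $\theta_a$.}
Take $x_a=\gamma\min(s_a,\eps_{h_a})$, $y_a=\gamma\eps_{\rho_a}$ and $x_{1-a}=y_{1-a}=0$. Set
\[
h_a=\bar h_a(1+x_3)(1+\sigma'y_3),\qquad y_3=\gamma\eps_{h_a},\qquad1+x_3=\{(1+x_a)(1+y_ay_3)\}^{-1}.
\]
Then $\omega=h_aD_a$ averages to $\bar\omega$, so the four kernels average to $\bar z$. For small $\gamma$, all kernels glued from them lie in $\mathcal M_a$. By \eqref{eq:Fh}, the average of $F_a$ exceeds $F_a(\bar z)$ by $-\bar\omega\tau_ax_3$ on $\mathcal B$. Since $|x_3|\ge c\gamma^2\mathcal E_a$, Lemma \ref{lem:mix} gives the lower bound.

\medskip\noindent\emph{The TATE.}
Set $\kappa=\bar\kappa(1+x_3)(1+\sigma'y_3)$ with $|x_3|,|y_3|\le\gamma\eps_\kappa$, and put $x_2=y_0y_1+y_3(y_0+y_1)$. For small $\gamma$, all glued kernels lie in $\mathcal M$. The odds $\omega=\kappa D_0D_1$ average to $\bar\omega\prod_{i=0}^3(1+x_i)$. Whenever this product of four factors is one, the four kernels average to $\bar z$. By \eqref{eq:Fh}, the average of $F$ then exceeds $F(\bar z)$ on $\mathcal B$ by $\bar\omega$ times
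\begin{equation}\label{eq:gap}
\tau_0\{(1+x_3)(1+x_1)(1+y_3y_1)-1\}-\tau_1\{(1+x_3)(1+x_0)(1+y_3y_0)-1\}.
\end{equation}
We make two choices for which the product is one.

First, fix $a$. Take $y_3=\gamma\eps_\kappa$, $y_a=\gamma\eps_{\rho_a}$, $y_{1-a}=x_0=x_1=0$ and $1+x_3=(1+y_3y_a)^{-1}$. Then \eqref{eq:gap} equals $(1-2a)\tau_ax_3$, and Lemma \ref{lem:mix} gives a lower bound $c\,\eps_\kappa\eps_{\rho_a}$.

Second, let $s_i$ and $s_j$ be the two largest of the four terms, and put $\delta=\gamma^2\min(s_i,s_j)$. Take $y_3=0$, $x_i=\delta$, $x_j=-\delta/(1+\delta)$, and the other two $x$'s equal to zero. This is feasible because $x_2=y_0y_1$ can take any value in $[-\gamma^2s_2,\gamma^2s_2]$. Now \eqref{eq:gap} equals
\[
\sum_{l=0}^3(\beta_l-\beta_2)x_l+O(\delta^2)=(\beta_i-\beta_j)\delta+O(\delta^2).
\]
For small $\gamma$, Lemma \ref{lem:mix} gives a lower bound $c\min(s_i,s_j)$. The largest of the bounds obtained is at least $c\,\mathcal E$. $\square$

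\end{document}
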